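# Monotone equilibrium networks from a single contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winston and Kolter showed that the equilibria of a network with a proximal activation are the zeros of a sum of two operators. When $I-W$ is strongly monotone, the equilibrium is unique and two splitting methods reach it at a linear rate. However, these guarantees are imported from monotone operator theory, where existence and Peaceman-Rachford convergence usually receive separate proofs. In this paper, we give a short self-contained proof: doubling the network equation and subtracting $Wz$ from both sides turns it into a contraction. This gives existence and uniqueness without choosing a step size or changing the activation. The same contraction gives the best known general rate for Peaceman-Rachford splitting. Finally, applying the result to affine activations shows that the backward pass is well posed, with no eigenvalue argument and no inverse of $W$.

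## 1 Introduction

An equilibrium network [2] defines its hidden state as a solution of

$$z=\sigma(Wz+c),\qquad c=Ux+b. \tag{1}$$

The monotone operator equilibrium network (monDEQ) of Winston and Kolter [1] takes $\sigma$ to be a proximal operator and requires $I-W\succeq mI$ with $m>0$. Their Theorem 1 identifies (1) with an operator splitting problem. From it they conclude that there is exactly one equilibrium, and that forward-backward and Peaceman-Rachford splitting converge to it linearly. We take these statements together as the main theorem.

The identification itself takes one line. The work lies in the conclusions, for which [1] refers to the general theory [3, 4]. The usual existence proof replaces $\sigma$ by another proximal operator with a sufficiently small step. Peaceman-Rachford splitting then needs a second contraction argument, in an auxiliary variable whose fixed points must be related back to the equilibria.

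In this paper, we replace both arguments by one. Equation (1) is equivalent to

$$(2I-W)z=2\sigma(Wz+c)-Wz. \tag{2}$$

If $\sigma$ has slopes in $[0,1]$, then $2\sigma(u)-u$ has slopes in $[-1,1]$. Moving $z$ by $d$ therefore moves the right side of (2) by at most $\|Wd\|$. The left side moves by more, because

$$\|(2I-W)d\|^2=\|Wd\|^2+4\,d^T(I-W)d. \tag{3}$$

Banach's fixed-point theorem now applies. The iteration it supplies is exactly the sequence of Peaceman-Rachford half-steps.

Finally, we deduce the two backpropagation theorems of [1] from the main theorem. We also show that their gradient formula gives a true Clarke subgradient at the kinks of an elementwise activation.

## 2 Related work

**Well-posedness of equilibrium networks.** The shortest earlier existence proof we know is the small-step contraction of Zarantonello [5] and Lions and Stampacchia [6], presented in [4] as forward-backward splitting. Revay et al. [7] allow a diagonal weighting in the condition on $W$, and argue through convex potentials and contracting dynamics. Jafarpour et al. [8] use averaged iterations under an $\ell_\infty$ condition. The recent monDEQ analysis of Li et al. [9] takes its solver guarantees from [3, 4].

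**Reflections and loop shifting.** The ingredients of our proof are classical. The correspondence between monotone operators and nonexpansive maps is due to Minty [10]. Subtracting the central slope from a nonlinearity is the loop transformation of feedback theory [11]. The closest precedent is van Bokhoven's modulus method for linear complementarity problems [12, 13], which is the ReLU case of (2) in another variable. Linear rates for this family of splittings go back to Lions and Mercier [14], and the rate we obtain is that of Giselsson [15], who also covers nonlinear operators. Our contribution is the shorter derivation. The algorithms and rates are known.

**Differentiating equilibria.** Bolte et al. [16] justify the gradient formula of [1] as a conservative gradient for path-differentiable activations. The backward pass is treated as a second equilibrium problem in [1, 9, 17], and the perturbation estimate we use appears in [9, 18]. Park et al. [19] prove that backpropagation in explicit networks with distinct biases returns a Clarke subgradient. Theorem 2(c) below is an equilibrium analogue, and its reduction to the vertices of a box is familiar from interval linear algebra [20].

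## 3 A contraction view of fixed-point networks

We first isolate the property of the activation that the argument uses. We then state the main theorem, followed by its consequences for backpropagation. Complete proofs are in Appendices A and B.

### 3.1 Preliminaries

**Notation.** Vector norms are Euclidean and matrix norms are spectral. We write $I-W\succeq mI$ when $d^T(I-W)d\ge m\|d\|^2$ for all $d$; the matrix $W$ need not be symmetric. For a convex closed proper (CCP) function $f$ on $\mathbb R^n$ and $\alpha>0$, let

$$\operatorname{prox}_f^\alpha(u)=\operatorname*{argmin}_z\ \tfrac12\|u-z\|^2+\alpha f(z).$$

We do not assume that $f$ is separable.

**Proximal activations.** Let $\sigma=\operatorname{prox}_f^1$. Appendix A proves the two standard facts

$$z=\sigma(u)\iff u-z\in\partial f(z), \tag{4}$$

$$\big\|2(\sigma(u)-\sigma(u'))-(u-u')\big\|\le\|u-u'\|. \tag{5}$$

Property (5) is firm nonexpansiveness. By the triangle inequality it makes $\sigma$ 1-Lipschitz. For an elementwise activation, it says that all difference quotients lie in $[0,1]$.

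### 3.2 Existence and computation of the equilibrium

The two solvers of [1, Algorithms 1 and 2] are forward-backward splitting,

$$z^{k+1}=\operatorname{prox}_f^\alpha\big((1-\alpha)z^k+\alpha(Wz^k+c)\big), \tag{6}$$

and Peaceman-Rachford splitting, in which we write $y^k$ for the half-step $z^{k+1/2}$:

$$\begin{aligned}(I+\alpha(I-W))\,y^k&=2z^k-u^k+\alpha c,\\ u^{k+1}&=2y^k-(2z^k-u^k),\\ z^{k+1}&=\operatorname{prox}_f^\alpha(u^{k+1}).\end{aligned} \tag{7}$$

**Theorem 1.** *Let $\sigma=\operatorname{prox}_f^1$ with $f$ CCP, and put $F(z)=(I-W)z-c$ and $G=\partial f$.*

*(a) For any $W$, a point $z$ solves (1) if and only if $0\in(F+G)(z)$.*

*Suppose further that $I-W\succeq mI$ with $m>0$.*

*(b) Equation (1) has exactly one solution $z^\star$. This holds for every map $\sigma:\mathbb R^n\to\mathbb R^n$ satisfying (5).*

*(c) Let $L=\|I-W\|$ and $\alpha>0$, and set*

$$r=\sqrt{1-2\alpha m+\alpha^2L^2},\qquad q=\frac{r}{\sqrt{r^2+4\alpha m}}.$$

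*From any starting point, $\|z^k-z^\star\|=O(r^k)$ for (6) and $\|z^k-z^\star\|=O(q^k)$ for (7). Thus (6) converges linearly for $\alpha<2m/L^2$, and (7) converges linearly for every $\alpha>0$.*

The factor $q$ equals the one in [15, Theorem 6.5], which is shown there to be tight when $G$ ranges over all maximal monotone operators.

The bound on $\alpha$ must be strict, as it is in Appendix A of [1], although Section 3.4 there allows equality. With $W=0$, $f=0$, $c=0$, $m=L=1$ and $\alpha=2$, iteration (6) is $z^{k+1}=-z^k$.

### 3.3 Backpropagation through the equilibrium

Keep all the assumptions of Theorem 1. Let $\theta=(W,U,x,b)$ and $u^\star=Wz^\star+c$, and let $\ell$ be a continuously differentiable loss. Write $E$ for the derivative of $\theta\mapsto Wz+Ux+b$ with $z$ held at $z^\star$. The Clarke Jacobian of a locally Lipschitz map at a point is the convex hull of the limits of its derivatives along sequences tending to that point.

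**Theorem 2.** *Let $J$ belong to the Clarke Jacobian of $\sigma$ at $u^\star$.*

*(a) The matrix $I-JW$ is invertible, so the following expression is always defined:*

$$\ell'(z^\star)\,(I-JW)^{-1}JE. \tag{8}$$

*(b) If $\sigma$ is differentiable at $u^\star$ and $J=\sigma'(u^\star)$, then (8) is the derivative of $\theta\mapsto\ell(z^\star(\theta))$.*

*(c) If $\sigma$ acts elementwise, then for every choice of $J$, (8) is a Clarke subgradient of $\theta\mapsto\ell(z^\star(\theta))$.*

This is a precise form of [1, Theorem 2]. An ordinary derivative need not exist at a kink, as the ReLU with $W=0$ shows. Part (c) concerns all parameters jointly, with one free bias per unit.

To evaluate (8) we need $(I-JW)^{-T}v$ for a given vector $v$. Suppose $J$ is diagonal with entries in $[0,1]$, and define the diagonal matrix $D$ by $D_{ii}=1/J_{ii}-1\in[0,\infty]$. When $D_{ii}=\infty$, we read $D_{ii}t$ as $\mathbb R$ for $t=0$ and as the empty set otherwise.

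**Theorem 3.** *Let $\tilde F(w)=(I-W^T)w$ and $\tilde G(w)=Dw-v$. Then $\tilde F+\tilde G$ has exactly one zero $\tilde w$, and*

$$(I-JW)^{-T}v=v+W^T\tilde w.$$

*Both splitting methods, applied to $\tilde F$ and $\tilde G$, obey the bounds of Theorem 1(c).*

This is [1, Theorem 3]. Singular $W$ and zero entries of $J$ need no limiting argument in our proof.

## 4 Example networks

**ReLU networks.** Here $2\sigma(u)-u=|u|$, so (2) reads $(2I-W)z=|Wz+c|+c$. The only fact needed about the activation is that the absolute value is 1-Lipschitz.

**Smooth activations.** The tanh, sigmoid and softplus functions have slopes in $[0,1]$. Theorem 1(b) applies to them directly, without constructing a potential $f$.

**Diagonally weighted networks.** Suppose $2\Lambda-\Lambda W-W^T\Lambda\succ0$ for a positive diagonal matrix $\Lambda$. Then $I-W$ is strongly monotone in the inner product $d^T\Lambda e$. An elementwise activation with slopes in $[0,1]$ satisfies (5) in each coordinate, hence also in the weighted norm. The proof of Theorem 1(b), read in this inner product, gives the existence and uniqueness statement of [7, Theorem 1].

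## 5 Comparison with earlier proofs

| Claim | Earlier argument | Argument here |
|---|---|---|
| Splitting formulation | Proximal optimality condition | The same |
| Unique equilibrium | Pass from $\sigma$ to $\operatorname{prox}_f^\alpha$, check that equilibria are preserved, bound the forward step, choose $\alpha$, apply Banach [4, 6] | Identity (3), apply Banach |
| Forward-backward rate | Expand one square [4] | The same |
| Peaceman-Rachford rate | Bound two reflected resolvents, compose them, relate the fixed points to zeros of $F+G$ [3, 15] | Recognize the map already used for existence |
| Invertibility of $I-JW$ | Similarity by $J^{1/2}$ and continuity of eigenvalues [1] | Uniqueness for a linear activation |
| Backward splitting | Introduce $W^{-T}$, eliminate it, let $D_{ii}\to\infty$ [1] | Theorem 1 for a quadratic $f$ |

For existence alone, the small-step proof is also only a few lines long. Our gain there is in the ingredients, since we use no potential, no second activation and no step size. For the full theorem, the separate analysis of Peaceman-Rachford splitting disappears. Our contraction is affinely conjugate to the usual Peaceman-Rachford operator, but it is written in a variable in which its fixed points are the equilibria themselves.

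## 6 Conclusion

By (3), the monDEQ condition says that $2I-W$ stretches every nonzero vector more than $W$ does. Once the network equation is written as (2), this comparison gives the equilibrium, the convergence of its main solver, and the solvability of the backward pass.

## A Proximal operators

The facts in this appendix are due to Moreau [21]. A CCP function has an affine minorant, so the objective defining $\operatorname{prox}_f^\alpha(u)$ is closed, coercive and strictly convex. It therefore has exactly one minimizer. Recall that $g\in\partial f(z)$ means $f(y)\ge f(z)+g^T(y-z)$ for all $y$.

*Proof of (4).* Let $z=\sigma(u)$. Compare the objective at $z$ with its value at $z+t(y-z)$ for $0<t\le1$. Using convexity of $f$ and dividing by $t$ gives

$$0\le f(y)-f(z)-(u-z)^T(y-z)+\tfrac t2\|y-z\|^2.$$

Letting $t\to0$ shows that $u-z\in\partial f(z)$. Conversely, $u-z\in\partial f(z)$ implies this inequality at $t=1$, where it says that $z$ minimizes the objective. ∎

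*Proof of (5).* Put $\Delta u=u-u'$ and $\Delta z=\sigma(u)-\sigma(u')$. Adding the two subgradient inequalities supplied by (4) gives

$$(\Delta u-\Delta z)^T\Delta z\ge0. \tag{A1}$$

Four times the left side equals $\|\Delta u\|^2-\|2\Delta z-\Delta u\|^2$. ∎

## B Proofs

### B.1 Proof of Theorem 1

We use Banach's theorem: a self-map of a nonempty complete metric space with Lipschitz constant less than one has exactly one fixed point.

**(a)** By (4), equation (1) says that $Wz+c-z\in\partial f(z)$, that is, $-F(z)\in G(z)$.

**(b)** Put $P=2I-W$. By (3), $\|Pd\|^2\ge\|Wd\|^2+4m\|d\|^2$. Hence $P$ is invertible and, since $s/(s+4m)$ increases with $s\ge0$,

$$\|Wd\|\le\rho\,\|Pd\|,\qquad \rho=\frac{\|W\|}{\sqrt{\|W\|^2+4m}}<1.$$

By (2), the solutions of (1) are the fixed points of $T(z)=P^{-1}\big(2\sigma(Wz+c)-Wz\big)$. By (5),

$$\|P(T(z)-T(z'))\|\le\|W(z-z')\|\le\rho\,\|P(z-z')\|.$$

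So $T$ is a contraction in the norm $\|P\cdot\|$, and it has exactly one fixed point.

**(c)** Replace $(f,\ I-W,\ c,\ m,\ L)$ by $\alpha$ times these data. This multiplies $F+G$ by $\alpha$, so by (a) it preserves $z^\star$. It turns (6), (7), $r$ and $q$ into their versions with step one. We may therefore assume $\alpha=1$.

Expanding $\|d-(I-W)d\|^2$ gives $\|W\|\le r$, and hence $\rho\le q$. Iteration (6) is now $z^{k+1}=\sigma(Wz^k+c)$, so $\|z^{k+1}-z^\star\|\le r\|z^k-z^\star\|$.

In (7), the first two lines give $u^{k+1}=2y^k-Py^k+c=Wy^k+c$. Thus $z^{k+1}=\sigma(Wy^k+c)$, and the first line at index $k+1$ reads $y^{k+1}=T(y^k)$. Therefore

$$\|z^{k+1}-z^\star\|\le\|W(y^k-z^\star)\|\le q\,\|P(y^k-z^\star)\|\le q^{k+1}\|P(y^0-z^\star)\|.\qquad∎$$

### B.2 Proof of Theorem 2

**(a)** By (5), every derivative $K$ of $\sigma$ satisfies $\|2K-I\|\le1$. This condition is closed and convex, so $J$ satisfies it too. The linear activation $u\mapsto Ju$ thus obeys (5). By Theorem 1(b), $z=JWz$ has only the zero solution.

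**(b)** Work in a bounded neighborhood of the given parameters on which $I-W\succeq\frac m2I$. Take $\theta,\theta'$ in it, with equilibria $z,z'$. Put $\Delta z=z'-z$ and $h=(W'-W)z+c'-c$. The pre-activations differ by $\Delta u=W'\Delta z+h$, so (A1) gives

$$\tfrac m2\|\Delta z\|^2\le\Delta z^T(I-W')\Delta z\le\Delta z^Th.$$

Hence $\|\Delta z\|\le2\|h\|/m$. Fixing $\theta$ shows that the equilibrium is locally bounded, and the same estimate then shows that it is locally Lipschitz.

Now let $\theta$ be the given parameters and $\delta=\theta'-\theta$. Then

$$\Delta u=W\Delta z+E\delta+O(\|\delta\|^2),\qquad \Delta z=J\Delta u+o(\|\delta\|).$$

So $(I-JW)\Delta z=JE\delta+o(\|\delta\|)$. Part (a) and the chain rule give (8).

**(c)** The Clarke Jacobian of the $i$th scalar activation at $u_i^\star$ is an interval $[s_i,t_i]\subseteq[0,1]$, whose endpoints are limits of derivatives. The matrix $J$ lies in the box of diagonal matrices with $i$th entry in $[s_i,t_i]$.

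For diagonal $K$ with entries in $[0,1]$, the argument in (a) shows that $p(K)=\det(I-KW)$ is nonzero. Since $p(0)=1$, it is positive by continuity. Put $H(K)=(I-KW)^{-1}K$.

First let $V$ be a vertex of the box. Choosing each coordinate separately, take $u^k\to u^\star$ with $\sigma'(u^k)\to V$. The biases $b^k=u^k-W\sigma(u^k)-Ux$ tend to $b$, and the network with bias $b^k$ has equilibrium $\sigma(u^k)$ and pre-activation $u^k$. By (b), $\ell'(z^\star)H(V)E$ is a limit of derivatives of the loss. It is therefore a Clarke subgradient.

It remains to write $H(J)$ as a convex combination of the matrices $H(V)$. The entry $K_{ii}$ occurs only in row $i$ of $[\,I-KW\ \ K\,]$, and it occurs affinely. By Cramer's rule, $p(K)$ and $p(K)H(K)$ are affine in each $K_{ii}$ separately. Let $V$ be a random vertex with independent diagonal entries and mean $J$. Then

$$H(J)=\frac{\mathbb E[\,p(V)H(V)\,]}{\mathbb E[\,p(V)\,]},$$

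which is a convex combination because $p>0$. ∎

### B.3 Proof of Theorem 3

Let $\tilde f(w)=\sum_i\frac12D_{ii}w_i^2-v^Tw$, where a term with $D_{ii}=\infty$ is the indicator of $w_i=0$. This function is CCP and $\partial\tilde f=\tilde G$. Minimizing in each coordinate gives

$$\operatorname{prox}_{\tilde f}^\alpha(u)_i=\frac{u_i+\alpha v_i}{1+\alpha D_{ii}},\qquad\text{so}\qquad\operatorname{prox}_{\tilde f}^1(u)=J(u+v).$$

(Algorithms 3 and 4 of [1] print the denominator as $1+\alpha(1+D_{ii})$. The one above is the denominator that corresponds to the stated $\tilde G$.)

Apply Theorem 1 with $(\tilde f,W^T,0)$ in place of $(f,W,c)$; the constants $m$ and $L$ are unchanged. This gives the unique zero $\tilde w$, the convergence bounds, and the equation $\tilde w=J(W^T\tilde w+v)$. The vector $w=v+W^T\tilde w$ therefore satisfies $w=v+W^TJw$, which is $(I-JW)^Tw=v$. ∎
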